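\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{Energies at Both Levels: A Short Convergence Proof for MuseGNN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MuseGNN is a graph neural network whose layers descend an energy defined on sampled subgraphs. Its main convergence theorem asserts that $t$ steps of stochastic gradient descent (SGD) on a $k$-layer model bring the expected loss within $O(1/\sqrt t+e^{-Ck})$ of the bilevel optimum. We give a short, self-contained proof that treats SGD as the motion of a particle and telescopes its mechanical energy. The result is the asserted bound for the last iterate, with explicit constants, when the step sizes decay linearly over the run. The original statement leaves its $O(1/\sqrt t)$ step sizes unspecified, and we show that they must depend on the length of the run: for every such schedule fixed in advance of $t$, the bound is false on a single smooth two-dimensional instance. For the classical inverse square root schedule our proof gives the bound with an extra factor $\log t$, which cannot be improved.
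\end{abstract}

\section{Introduction}

In an unfolded graph neural network, each layer takes one descent step on a graph-regularized energy. Training is therefore a bilevel problem, with the forward pass at the lower level and the fitting of weights at the upper level. \citet{muse} scale this design to very large graphs by building the energy from a fixed collection of subgraphs. The main guarantee for their model, MuseGNN, is their Theorem~5.2. For a linear base model and a convex Lipschitz loss, SGD with diminishing step sizes $\eta_t=O(1/\sqrt t)$ is asserted to satisfy
\begin{equation}\label{eq:claim}
\E\big[\Loss^{(k)}(W^{(t)})\big]-\Loss^*(W^*)\le O\Big(\frac1{\sqrt t}+e^{-Ck}\Big).
\end{equation}
Here $\Loss^{(k)}$ is the loss with $k$ layers, and $W^*$ minimizes the loss $\Loss^*$ obtained by solving the lower level exactly.

The published proof uses four lemmas and two imported convergence theorems. Its difficult step, the rate for the \emph{last} SGD iterate, is attributed to \citet{nemirovski}, whose result for general convex functions concerns \emph{averages} of iterates. A complete proof must supply this step, and must also say which step sizes are meant. We make three contributions.
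\begin{enumerate}
\item In Sections~\ref{sec:energy} and~\ref{sec:convergence} we prove \eqref{eq:claim} with $C=\alpha$, the step size of the forward pass. We add no assumption on the loss, graphs, sampler or $\alpha$, and use diminishing step sizes bounded by $c/\sqrt j$ at step $j$. The entire proof, in Appendices~\ref{app:energy} and~\ref{app:main}, consists of a one-step energy inequality and a closed form for the forward pass. It cites no other result.
\item Our step sizes depend on the number of steps $t$. If the theorem is instead read as a claim about one infinite schedule, then it is \emph{false}, whichever $O(1/\sqrt j)$ schedule is taken (Proposition~\ref{prop:false}). For $\eta_j=c/\sqrt j$ we prove the best bound that does hold.
\item We also give a one-paragraph proof of the companion result on lower-level convergence, Theorem~5.3 of \citet{muse}, with a geometric rate.
\end{enumerate}
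Table~\ref{tab:routes} compares our argument with the other ways of handling the upper level.

\begin{table}[h]
\centering\small
\caption{Routes to the upper-level rate. Each is combined with an estimate for the forward pass.}
\label{tab:routes}
\begin{tabular}{lcp{7cm}}
\toprule
 & last iterate & what the argument uses\\
\midrule
\citet{muse} & not established & a cited theorem on averaged iterates\\
\citet{zamani} & yes & moving reference points, expanded over all past iterates, with weights solved for so that the past cancels\\
\citet{defazio} & yes & a summation identity over all tails of the run, a reduction to regret, and a regret bound\\
\midrule
This paper & yes & one inequality between consecutive steps\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Motivation}

\subsection{The MuseGNN Bilevel Problem}

\paragraph{Notation.} We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $z_+=\max(z,0)$. There are $m$ fixed subgraphs. Subgraph $s$ has a symmetric positive semidefinite Laplacian $L_s$, features $X_s\in\R^{n_s\times d}$, and labels $T_{s,i}$ on its first $n_s'$ nodes. For a given $\lambda>0$ we put $A_s=I+\lambda L_s$.

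\paragraph{Lower Level.} Both convergence theorems of \citet{muse} concern the energy without node-wise penalty,
\begin{equation}\label{eq:lower}
\ell(\mathbb Y,M)=\sum_{s=1}^m\Big[\|Y_s-f(X_s;W)\|^2+\lambda\tr(Y_s^\top L_sY_s)+\gamma\|Y_s-\mu_s\|^2\Big].
\end{equation}
Here $\gamma\ge0$, the matrix $\mathbb Y$ stacks the embeddings $Y_s$, the matrix $M$ has one row per node of the full graph, and $\mu_s$ lists the rows of $M$ belonging to subgraph $s$. When $\gamma=0$ and $f(X;W)=XW$, the layers and the exact minimizer are
\begin{equation}\label{eq:layers}
Y_s^{(0)}=X_sW,\qquad Y_s^{(k)}=Y_s^{(k-1)}-\alpha\big(A_sY_s^{(k-1)}-X_sW\big),\qquad Y_s^*=A_s^{-1}X_sW.
\end{equation}

\paragraph{Upper Level.} For a per-node loss $\D$, let $\D_s(Y)=\sum_{i\le n_s'}\D(Y_i,T_{s,i})$, where $Y_i$ is the $i$-th row of $Y$. Then
\[
\Loss^{(k)}(W)=\sum_{s=1}^m\D_s\big(Y_s^{(k)}(W)\big),\qquad
\Loss^*(W)=\sum_{s=1}^m\D_s\big(Y_s^*(W)\big).
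\]
SGD is defined as in the appendix of \citet{muse}. Step $j$ draws $s$ uniformly and independently of the past, takes a subgradient $g_j$ of $W\mapsto\D_s(Y_s^{(k)}(W))$ at $W^{(j-1)}$, and sets $W^{(j)}=W^{(j-1)}-\eta_jg_j$.

\subsection{Last-Iterate Challenges and Existing Solutions}

Earlier work follows two lines. The first keeps an infinite schedule such as $\eta_j=c/\sqrt j$. For this choice the last iterate has error $O(\log t/\sqrt t)$ \citep{shamir,orabona}. The logarithm is needed in the worst case \citep{harvey}, even in one dimension \citep{beretta}, and no infinite schedule attains the worst-case rate $1/\sqrt t$ \citep{kornowski}. These lower bounds use a different function for each $t$. They therefore do not decide \eqref{eq:claim}, whose constant may depend on the instance.

The second line lets the schedule depend on $t$, which removes the logarithm \citep{jain}. \citet{zamani} introduced the linearly decaying schedule and the method of moving reference points. \citet{liu} extended that method to stochastic gradients, and it remains the basis of recent analyses \citep{vaidyan}. \citet{defazio} obtained the stochastic bound by a reduction to regret. The shortest complete proofs of \eqref{eq:claim} that we know come from inserting one of these arguments into the proof of \citet{muse}.

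\section{From SGD Steps to an Upper-Level Energy}\label{sec:energy}

We describe a schedule by a countdown clock $r_0>r_1>\dots>r_t>r_{t+1}=0$, through
\begin{equation}\label{eq:clock}
\tau_j=r_{j-1}-r_j,\qquad \eta_j=\tau_jr_j.
\end{equation}
All positive step sizes $\eta_1,\dots,\eta_t$ have this form: choose any $r_t>0$ and set $r_{j-1}=r_j+\eta_j/r_j$. Equal ticks $\tau_j$ give linear decay.

Consider a particle with position $U_j$ and velocity $Z_j$, pushed by the stochastic gradients:
\begin{equation}\label{eq:particle}
U_j=U_{j-1}+\tau_jZ_{j-1},\qquad Z_j=Z_{j-1}-\tau_jg_j.
\end{equation}
The point $U_j+r_jZ_j$, where the particle would end if it coasted for the remaining time, follows the SGD recursion. The gradient is thus always taken at a point ahead of the particle. For a convex objective $F$, the slope there is at least the slope that the particle climbs, so apart from a term of order $\tau_j^2$ the energy $F(U_j)+\frac12\|Z_j\|^2$ cannot grow in expectation. This gives the following bound (all proofs are in Appendix~\ref{app:proofs}).

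\begin{proposition}\label{prop:energy}
Let $F$ be a finite convex function on a Euclidean space. Suppose that, for $1\le j\le t+1$, we have $W^{(j)}=W^{(j-1)}-\tau_jr_jg_j$, where $\|g_j\|\le G$ and $\bar g_j:=\E[g_j\mid g_1,\dots,g_{j-1}]\in\partial F(W^{(j-1)})$. Then for any fixed $W^{(0)}$ and $U_0$,
\[
\E F(W^{(t)})\le F(U_0)+\frac{\|W^{(0)}-U_0\|^2}{2r_0^2}+\frac{G^2}2\sum_{j=1}^{t+1}\tau_j^2 .
\]
\end{proposition}

Step $t+1$ has size zero and is used only in the analysis.

The inequality itself is known. Up to normalization it is Theorem~3 of \citet{defazio}, and the positions $U_j$ are the reference points of \citet{zamani}. Our simplification is to keep $F(U_j)$ inside the energy, instead of bounding it by a combination of $F$ at all earlier iterates. No double sum then appears, and there are no weights to cancel. Related potentials are familiar elsewhere: mechanical energy for momentum methods \citep{polyak}, the Moreau envelope for subgradient methods \citep{davis}, and computer-designed potentials for SGD \citep{taylor}.

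\section{Convergence Analysis of MuseGNN}\label{sec:convergence}

\paragraph{Global Convergence with $\gamma=0$.} We first collect the hypotheses of the original theorem and name the constants.

\begin{definition}\label{def:setting}
An \emph{instance} consists of the model \eqref{eq:layers} with $0<\alpha\le\min_s\|A_s\|_2^{-1}$, a loss $\D$ that is convex and Lipschitz in the embedding, a minimizer $W^*$ of $\Loss^*$, and an initial point $W^{(0)}$. With $\Lambda$ a common Lipschitz constant of the $\D_s$, put
\[
R=\|W^{(0)}-W^*\|,\qquad G=\Lambda\max_s\|X_s\|_2,\qquad B=\Lambda\sum_s\|X_sW^*\|.
\]
\end{definition}

\begin{theorem}\label{thm:main}
For every instance, all $k\ge0$ and $t\ge1$, and all positive step sizes, written as in \eqref{eq:clock},
\begin{equation}\label{eq:general}
\E\big[\Loss^{(k)}(W^{(t)})\big]-\Loss^*(W^*)\le\frac m2\bigg(\frac{R^2}{r_0^2}+G^2\sum_{j=1}^{t+1}\tau_j^2\bigg)+Be^{-\alpha k}.
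\end{equation}
\begin{enumerate}
\item[(a)] For any $c>0$, the diminishing step sizes $\eta_j=c\,(t+1-j)/(t+1)^{3/2}\le c/\sqrt j$ give
\[
\E\big[\Loss^{(k)}(W^{(t)})\big]-\Loss^*(W^*)\le\frac{m\,(R^2/c+cG^2)}{2\sqrt{t+1}}+Be^{-\alpha k}.
\]
\item[(b)] Any step sizes with $a/\sqrt j\le\eta_j\le b/\sqrt j$, where $a>0$, give
\[
\E\big[\Loss^{(k)}(W^{(t)})\big]-\Loss^*(W^*)\le\frac{m\,\big(R^2+a^2G^2+2b^2G^2(1+\ln t)\big)}{2a\sqrt t}+Be^{-\alpha k}.
\]
\end{enumerate}
\end{theorem}

Part (a) is \eqref{eq:claim}, with constants independent of both $t$ and $k$. For an independent random initialization, replace $R^2$ by its expectation. Part (b) also yields \eqref{eq:claim} whenever $k\le(\ln t)/(3\alpha)$, because then $e^{-\alpha k}\ge t^{-1/3}$.

The proof compares SGD directly with $W^*$. It does not need a minimizer of $\Loss^{(k)}$, which the original argument uses and which convexity alone does not provide.

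\paragraph{Why the Schedule Must Depend on $t$.} The next result shows that the choice made in part (a), and the logarithm in part (b), are not weaknesses of the proof. It plays no role in proving Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:false}
Let $(\eta_j)_{j\ge1}$ be any infinite sequence with $0<\eta_j\le b/\sqrt j$, and let $\rho_t=1/\sqrt t$. There is an instance with $m=d=2$ and continuously differentiable $\D$, in which $\Loss^{(k)}=\Loss^*$ for all $k$ and
\[
\limsup_{t\to\infty}\frac{\E[\Loss^*(W^{(t)})]-\Loss^*(W^*)}{\rho_t}=\infty.
\]
If also $\eta_j\ge a/\sqrt j$ for some $a>0$, the same holds for any prescribed positive sequence $\rho_t=o(\log t/\sqrt t)$.
\end{proposition}

The iterates on this instance do not depend on $k$. Letting $k\to\infty$ therefore contradicts \eqref{eq:claim} for every $C>0$, even if the implied constant depends on the instance.

The mechanism comes from \citet{beretta}: noise carries the iterate along a slope too gentle to bring it back by time $t$. Their slope is tuned to one value of $t$. We combine infinitely many such slopes in one function, in the manner of a classical gliding hump construction.

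\paragraph{Lower-Level Convergence with Arbitrary $\gamma$.} \citet{muse} derive the convergence of alternating minimization from the three- and four-point properties of \citet{csiszar}. The contraction principle is enough, and it also gives a rate.

\begin{theorem}\label{thm:alt}
Fix $W$, $\gamma\ge0$ and any $M^{(0)}$. For $k\ge1$, let $\mathbb Y^{(k)}$ minimize $\ell(\cdot,M^{(k-1)})$ and let $M^{(k)}$ minimize $\ell(\mathbb Y^{(k)},\cdot)$. Then
\[
\ell(\mathbb Y^{(k)},M^{(k)})-\inf\ell=O\Big(\big(\tfrac{\gamma}{1+\gamma}\big)^{2k}\Big).
\]
\end{theorem}

\section{Conclusion}

Both levels of MuseGNN can be analyzed through an energy: the graph energy for the layers, and a mechanical energy for SGD. This reduces the main convergence theorem to one telescoping sum and one matrix identity. The rate $O(1/\sqrt t+e^{-Ck})$ holds with linear decay, fails for every infinite schedule of the stated order, and costs a logarithm for the classical one.

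\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Energy Inequality}\label{app:energy}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Run \eqref{eq:particle} from $U_0$ and $Z_0=(W^{(0)}-U_0)/r_0$. Since
\[
U_j+r_jZ_j=U_{j-1}+r_{j-1}Z_{j-1}-\tau_jr_jg_j,
\]
we have $U_j+r_jZ_j=W^{(j)}$ for all $j$. In particular $U_{t+1}=W^{(t+1)}=W^{(t)}$.

The convex function $\theta\mapsto F(U_{j-1}+\theta Z_{j-1})$ has subgradient $\langle\bar g_j,Z_{j-1}\rangle$ at $\theta=r_{j-1}\ge\tau_j$. Its slope over $[0,\tau_j]$ is no larger, which gives the first line below. Expanding the square gives the second:
\begin{align*}
F(U_j)-F(U_{j-1})&\le\tau_j\langle\bar g_j,Z_{j-1}\rangle,\\
\tfrac12\|Z_j\|^2-\tfrac12\|Z_{j-1}\|^2&\le-\tau_j\langle g_j,Z_{j-1}\rangle+\tfrac12\tau_j^2G^2.
\end{align*}
Add the two lines and take expectations. The inner products cancel, because $Z_{j-1}$ is determined by $g_1,\dots,g_{j-1}$. Summing over $j=1,\dots,t+1$ and dropping $\frac12\|Z_{t+1}\|^2$ finishes the proof.
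\end{proof}

\subsection{Global Convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:layers}, each layer multiplies $Y_s^{(k)}-Y_s^*$ by $I-\alpha A_s$. Hence
\[
Y_s^{(k)}=\big[A_s^{-1}+(I-\alpha A_s)^k(I-A_s^{-1})\big]X_sW.
\]
The eigenvalues of the symmetric matrix $A_s$ lie in $[1,1/\alpha]$. So the bracket has eigenvalues in $[0,1]$, and its second term has spectral norm at most $(1-\alpha)^k\le e^{-\alpha k}$. It follows that each map $W\mapsto\D_s(Y_s^{(k)}(W))$ is convex and $G$-Lipschitz, and that
\[
\Loss^{(k)}(W^*)\le\Loss^*(W^*)+Be^{-\alpha k}.
\]
Proposition~\ref{prop:energy} with $F=\Loss^{(k)}/m$ and $U_0=W^*$ now gives \eqref{eq:general}.

For (a), take equal ticks $\tau_j=\tau$ with $\tau^2=c/(t+1)^{3/2}$. Then $r_j=(t+1-j)\tau$, so $r_0^2=c\sqrt{t+1}$ and $\sum_j\tau_j^2=c/\sqrt{t+1}$.

For (b), take $r_t^2=\tau_{t+1}^2=a/\sqrt t$. Since $r_{j-1}^2\ge r_j^2+2\eta_j$, we have $r_j^2\ge(t+1-j)a/\sqrt t$. Thus $r_0^2\ge a\sqrt t$ and
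\[
\sum_{j=1}^t\tau_j^2=\sum_{j=1}^t\frac{\eta_j^2}{r_j^2}
\le\frac{b^2\sqrt t}{a}\sum_{j=1}^t\frac1{j(t+1-j)}
=\frac{2b^2\sqrt t}{a(t+1)}\sum_{j=1}^t\frac1j
\le\frac{2b^2(1+\ln t)}{a\sqrt t}.\qedhere
\]
\end{proof}

\subsection{Failure of Infinite Schedules}

We use two standard facts. The Paley--Zygmund inequality says that $\Pr[\xi\ge\theta\,\E\xi]\ge(1-\theta)^2(\E\xi)^2/\E\xi^2$ for $\xi\ge0$ with $0<\E\xi^2<\infty$ and $\theta\in[0,1]$. The inequality of \citet{harris} says that two increasing events in finitely many independent signs satisfy $\Pr[\Omega_1\cap\Omega_2]\ge\Pr[\Omega_1]\Pr[\Omega_2]$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
\emph{The instance.} Take two single-node subgraphs, both with feature $(1,0)$, with labels $(1,0)$ and $(-1,0)$, and take any $\alpha\in(0,1]$. As $L_s=0$, every embedding in \eqref{eq:layers} equals the first row $w=(x,y)$ of $W$.

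Let $h$ be the convex function with $h(0)=0$ and $h'(z)=\min(z_+,1)$. Put $\delta_i=1-2^{-i}$ for $i\ge0$, and
\[
\D(w,T)=\varphi(w)-\langle T,w\rangle,\qquad \varphi(x,y)=\sum_{i\ge1}\varepsilon_i\,h(\delta_ix-y).
\]
The weights will be chosen so that $0<\varepsilon_i\le\varepsilon_{i-1}/2$, where $\varepsilon_0=1/(2b)$. Then $\D$ is convex, Lipschitz and continuously differentiable in $w$. Moreover $\Loss^{(k)}=\Loss^*=2\varphi\ge0$ vanishes at $W^*=0$.

Start from $W^{(0)}=0$. With independent uniform signs $\sigma_j$, SGD reads
\[
x_j=x_{j-1}+\eta_j\sigma_j-\eta_j\sum_{l\ge1}\delta_lp_{j,l},\qquad
y_j=y_{j-1}+\eta_j\sum_{l\ge1}p_{j,l},
\]
where $p_{j,l}=\varepsilon_lh'(\delta_lx_{j-1}-y_{j-1})\in[0,\varepsilon_l]$. Write
\[
S_t=\sum_{j\le t}\eta_j\sigma_j,\qquad
\Delta_t=\max_{0\le j\le t}(S_j-S_t),\qquad
H_t=\sum_{j\le t}\eta_j,\qquad
V_t=\sum_{j\le t}\eta_j^2.
\]
The recursion shows that $y_t\ge0$ and $x_t+y_t\ge S_t$.

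\emph{A pathwise bound.} Fix $i\ge1$ and let $q_j=y_j-\delta_{i-1}x_j$. For $l<i$ we have $\delta_lx_j-y_j\le(-q_j)_+$: if $x_j\ge0$ use $\delta_l\le\delta_{i-1}$, and otherwise use $y_j\ge0$. Therefore
\[
\sum_{l\ge1}p_{j,l}\le\varepsilon_0(-q_{j-1})_++2\varepsilon_i.
\]
Since $2\eta_j\varepsilon_0\le1$, this gives
\[
q_j\le q_{j-1}-\delta_{i-1}\eta_j\sigma_j+2\eta_j\sum_{l\ge1}p_{j,l}
\le(q_{j-1})_+-\delta_{i-1}\eta_j\sigma_j+4\varepsilon_i\eta_j.
\]
As $\Delta_j=(\Delta_{j-1}-\eta_j\sigma_j)_+$, induction yields $(q_t)_+\le\delta_{i-1}\Delta_t+4\varepsilon_iH_t$. With $\beta=2^{-i}/(1+\delta_{i-1})\in[2^{-i-1},1]$, we obtain
\begin{equation}\label{eq:pathwise}
\delta_ix_t-y_t=\beta(x_t+y_t)-(1+\beta)q_t\ge\beta S_t-2\Delta_t-8\varepsilon_iH_t.
\end{equation}

\emph{An event of fixed probability.} Let $\kappa_i=2^{-i-5}$. We claim that, for every $t\ge1$,
\begin{equation}\label{eq:event}
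\Pr\Big[S_t\ge\tfrac12\sqrt{V_t}\ \text{ and }\ \Delta_t\le\kappa_i\sqrt{V_t}\Big]\ge\kappa_i^2/50.
\end{equation}
Since $\E S_t^4\le3V_t^2$, Paley--Zygmund for $S_t^2$ and symmetry show that the first condition has probability at least $3/32$.

Let $p$ be the probability of the second condition. This is the probability that the martingale $(S_t-S_{t-n})_{0\le n\le t}$ never falls below $-\kappa_i\sqrt{V_t}$. Stop the martingale when it first does so. Optional stopping and Cauchy--Schwarz give
\[
0\le-\kappa_i\sqrt{V_t}\,(1-p)+\sqrt{pV_t}.
\]
So either $p\ge1/2$ or $\sqrt p\ge\kappa_i/2$, and in both cases $p\ge\kappa_i^2/4$. Both conditions are increasing in the signs, so Harris' inequality proves \eqref{eq:event}.

\emph{Choosing the weights.} Put $\bar H_t=H_t+t^{1/4}$. Since $V_t\le b^2(1+\ln t)$, we have $\sqrt{V_t}/\bar H_t\to0$. We also have
\begin{equation}\label{eq:diverge}
V_t/(\bar H_t\rho_t)\to\infty.
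\end{equation}
To see this, note that $\bar H_t\le(2b+1)\sqrt t$. If $\rho_t=1/\sqrt t$ and $V_t\to\infty$, then \eqref{eq:diverge} is immediate. If $\rho_t=1/\sqrt t$ and $V_\infty<\infty$, then $H_t\le H_n+\sqrt{t(V_\infty-V_n)}$ for every $n$, so $\bar H_t=o(\sqrt t)$, while $V_t\ge\eta_1^2$. For the last assertion of the proposition, use $V_t\ge a^2\ln t$.

Let $c_i=\kappa_i^3\,h(2\kappa_i\eta_1)/(100\eta_1)>0$. By these two limits we can choose $t_1<t_2<\cdots$ successively so that
\[
\varepsilon_i:=\frac{\kappa_i\sqrt{V_{t_i}}}{2\bar H_{t_i}}\le\frac{\varepsilon_{i-1}}2
\qquad\text{and}\qquad
\frac{c_iV_{t_i}}{\bar H_{t_i}}\ge i\rho_{t_i}.
\]
At $t=t_i$, on the event in \eqref{eq:event}, the right side of \eqref{eq:pathwise} is at least $(8-2-4)\kappa_i\sqrt{V_t}$. Since $h(z)/z$ is nondecreasing for $z>0$ and $\sqrt{V_t}\ge\eta_1$, we conclude that
\[
\E\varphi(x_t,y_t)\ge\frac{\kappa_i^2}{50}\,\varepsilon_i\,h\big(2\kappa_i\sqrt{V_t}\big)\ge\frac{c_iV_t}{\bar H_t}\ge i\rho_t.\qedhere
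\]
\end{proof}

\subsection{Alternating Minimization}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
If $\gamma=0$, the first step is already optimal, so let $\gamma>0$. Let $\Phi$ stack the matrices $f(X_s;W)$, and let $\mathbb L=\operatorname{diag}(L_1,\dots,L_m)$. As $M$ varies, the stacked $\mu_s$ range over a linear subspace. Let $\Pi$ be the orthogonal projection onto it.

Minimizing over $M$ sets the stacked $\mu_s$ to $\Pi\mathbb Y$. Hence $\ell(\mathbb Y^{(k)},M^{(k)})=Q(\mathbb Y^{(k)})$, where
\[
Q(\mathbb Y)=\min_M\ell(\mathbb Y,M)=\|\mathbb Y-\Phi\|^2+\lambda\tr(\mathbb Y^\top\mathbb L\mathbb Y)+\gamma\|\mathbb Y-\Pi\mathbb Y\|^2.
\]
For $k\ge1$, minimizing over $\mathbb Y$ then gives
\[
\mathbb Y^{(k+1)}=\big[(1+\gamma)I+\lambda\mathbb L\big]^{-1}\big(\Phi+\gamma\Pi\mathbb Y^{(k)}\big).
\]
This map is a contraction with ratio at most $\gamma/(1+\gamma)$, and its fixed point $\mathbb Y^\infty$ solves $\nabla Q=0$. As $Q$ is a convex quadratic, $Q(\mathbb Y^\infty)=\inf\ell$ and $Q(\mathbb Y^{(k)})-Q(\mathbb Y^\infty)=O(\|\mathbb Y^{(k)}-\mathbb Y^\infty\|^2)$.
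\end{proof}

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} treats linear models with $\gamma=0$ and independently drawn subgraphs. It does not cover cyclic passes over the subgraphs.

The instance in Proposition~\ref{prop:false} has an unbounded set of minimizers. The original hypotheses allow this, and it also occurs with softmax cross-entropy. We do not decide whether the logarithm in Theorem~\ref{thm:main}(b) can be removed under the additional assumption of a unique minimizer.

\end{document}
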